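# Fast or Fragile: Which Learning Outcomes Survive Small Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Bayesian learning models in which signals depend on current beliefs and correctly specified agents learn the truth. We show that this conclusion survives all small misspecifications if and only if correctly specified learning is exponentially fast. Both properties are equivalent to an identification condition at point-mass beliefs. With finitely many states and at least three signals, a directed graph determines what can go wrong otherwise: as misspecification vanishes, the worst-case probability of converging to a false state equals one if that state is reachable from the truth, and tends to zero if it is not. We also find the horizon at which the correctly specified prediction breaks down. In standard sequential social learning with smooth preferences, misspecification of size $\varepsilon$ takes $\varepsilon^{-4+o(1)}$ periods to matter in the worst case. Finally, under generic misperceptions of others' preferences, social learning produces only a finite amount of information whenever beliefs converge. Not even a correctly specified observer can then recover the state.

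## 1 Introduction

### 1.1 Motivation and overview

Economic models of learning usually assume that agents know how data are generated in each state of the world. The assumption is meant as an approximation: agents whose model is nearly right should end up near where correctly specified agents do. With exogenous data that identify the state, this is justified (Berk, 1966).

When beliefs affect what agents observe, existing results point both ways. Bohren and Hauser (2021) prove that correct learning is robust in a class of social learning models. Frick, Iijima, and Ishii (2020a, 2023), henceforth FII, give two natural models in which arbitrarily small misspecification leads to extreme mislearning, and they trace this to the slowness of learning. What has been missing is a theorem that says on which side a given model falls, and what is at stake when it is fragile.

This paper provides such a theory in FII's reduced-form framework, which covers both single-agent and social learning. We fix a correctly specified benchmark in which learning succeeds and consider all environments within distance $\varepsilon$ of it. We answer four questions.

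*When is learning robust?* Theorem 1 shows that learning is robust if and only if the benchmark learns exponentially fast. Both hold if and only if each false state can be told apart from the truth at two beliefs: certainty of the truth, and certainty of that false state. The state space can be any compact metric space.

*Which errors can small misspecification cause?* Call a state self-confirming if an agent who is certain of it predicts her signals correctly. Draw an arrow from one such state to another if the second also fits the data generated under certainty of the first. Theorem 2 shows that, with finitely many states and at least three signals, arbitrarily small misspecification can make a state the almost sure limit exactly when that state can be reached from the truth along arrows. Every other limit has vanishing probability.

*How long is the benchmark a good approximation?* Suppose that the informativeness of signals is of order $d^\alpha$, where $d$ is the distance of the belief from certainty. Theorem 3 identifies a sharp threshold at $\varepsilon^{-(2+2/\alpha)}$ periods. Well before it, every $\varepsilon$-misspecified agent learns the truth. Well after it, she can be confident of any false state.

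*Can the errors be undone?* One might hope that misspecified agents merely misread data that a better-informed analyst could interpret. Theorem 4 shows that in sequential social learning this is generically false. On the event that beliefs converge, the laws of the entire action history in different states are mutually absolutely continuous.

### 1.2 Related literature

The closest work is FII. We use their framework, their notion of perturbation, and their two leading applications. The idea that slow learning causes fragility is theirs, as is the technique of turning powers of posterior odds into supermartingales, which we use for Theorems 2 and 3. They give sufficient conditions for stability and derive fragility in particular models. We show that slowness is necessary and sufficient for fragility, and we characterize its extent and timing.

Bohren (2016) and Bohren and Hauser (2021) establish robustness with two states when observations remain informative at all beliefs. The latter paper allows heterogeneous misspecification, which we do not. Theorem 1 gives the exact condition for any number of states. It is weaker than informativeness at all beliefs.

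Esponda and Pouzo (2016), Esponda, Pouzo, and Yamamoto (2021), Fudenberg, Lanzani, and Strack (2021), and Dai, Chen, and Qian (2026) study long-run outcomes under a fixed misspecification. Our question concerns all misspecifications near a correct model. Other sources of sensitivity appear in Frick, Iijima, and Ishii (2020b), where observations are private, in Arieli et al. (2025), where signal tails are misperceived, and in Jin (2026), where misspecification selects among parameters that fit equally well.

That social learning can be complete but slow goes back to Vives (1993). Goeree, Palfrey, and Rogers (2006) obtain complete learning from rich preferences. Theorem 4 shows that under generic misperception a converging society no longer generates the information on which the latter result relies. Kaji, Kandori, and Yamamoto (2026) find a related shortage of information for a correctly specified agent who follows a smooth policy.

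Finally, using the log posterior of the truth to control forecast errors is standard (e.g., Gossner, 2011), and similar functions appear in the theory of stochastic persistence (Benaïm and Schreiber, 2019). Proposition 1 combines this function with a measure of confidence.

## 2 Illustrative examples

For a finite state space, write $d(\mu):=1-\max_\omega\mu(\omega)$ for the *doubt* at belief $\mu$.

**Example 1 (Quality control).** A firm's production process is sound (state $0$) or has one of two defects (states $1$ and $2$). In fact it is sound. A firm that is certain of state $a$ runs an inspection routine that is sensitive to the defects in a set $A_a\subseteq\{1,2\}$. A firm in doubt blends the routines and also commissions an audit. At belief $\mu$ and state $\omega$, the inspection and the audit raise independent alarms with probabilities
$$\tfrac14+\tfrac12\sum_a\mu(a)\mathbf 1\{\omega\in A_a\}\qquad\text{and}\qquad\tfrac14\big(1+d(\mu)\,\omega\big).$$
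Thanks to the audit, a correctly specified firm always learns the truth. Small misspecification separates three cases.

(a) If $A_0=\{1,2\}$, $A_1=\{1\}$, and $A_2=\{2\}$, learning is fast and robust. This holds even though every pair of states is indistinguishable at some belief.

(b) If $A_0=\{1,2\}$ and $A_1=A_2=\emptyset$, the firm can mislearn, but only with vanishing probability.

(c) If $A_0=\{2\}$ and $A_1=A_2=\emptyset$, an arbitrarily small misperception makes the firm converge to defect $2$ almost surely. The routine it would run at the truth rejects this defect. A temporary belief in defect $1$ serves as a stepping stone. ▲

**Example 2 (Costly information acquisition).** An agent buys signals of precision $\gamma$ at cost $\gamma^n$, where $n>2$. FII show that any error about the base rate of signals eventually sends her belief to an extreme state. Section 6.1 shows that the correctly specified prediction nevertheless remains accurate for $\varepsilon^{-n+o(1)}$ periods, and in the worst case no longer. ▲

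**Example 3 (Sequential social learning).** Agents with private signals and private tastes decide in turn whether to adopt a product. FII show that if they slightly underestimate others' willingness to adopt, beliefs converge to the highest quality in every state. Section 6.2 shows that an analyst who knows the true taste distribution and sees all decisions cannot learn the quality either. ▲

## 3 Model

### 3.1 Setup

The set of ***states*** $\Omega$ is a compact metric space with at least two points, and $\Delta(\Omega)$ carries the weak topology. The set of ***signals*** $Z$ is finite, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^Z$. A belief is ***mixed*** if it is not a point mass $\delta_\omega$.

A ***model*** $\hat P$ specifies a full-support distribution $\hat P_\mu(\cdot|\omega)\in\Delta(Z)$ that is continuous in $(\mu,\omega)$. An ***environment*** $(P,\hat P)$ adds a true distribution $P_\mu\in\Delta(Z)$, also continuous and of full support. In period $t=0,1,\ldots$, signal $z_t$ is drawn from $P_{\mu_t}$ and the belief moves to $\mu_{t+1}=\mu_t^{z_t}$, where
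$$\mu^z(d\omega):=\frac{\hat P_\mu(z|\omega)\,\mu(d\omega)}{\int\hat P_\mu(z|\omega')\,\mu(d\omega')}.$$
Dependence on $\mu$ captures the actions that agents take at that belief. Priors $\mu_0$ have full support unless stated otherwise. A belief is ***globally stable*** if $\mu_t$ converges to it almost surely from every prior.

The ***benchmark*** consists of a model $\Pi$ and a true state $\omega^*$. Write $\Pi^*_\mu:=\Pi_\mu(\cdot|\omega^*)$. Let $\mathbb Q^\omega$ be the law of the process when agents use $\Pi$ and signals are drawn from $\Pi_\mu(\cdot|\omega)$.

Call a model ***responsive*** if at each mixed belief $\mu$, some two states in $\operatorname{supp}\mu$ have different signal distributions.

**Assumption 1.** The benchmark model $\Pi$ is responsive.

**Lemma 1.** *If $\Pi$ is responsive, then $\mathbb Q^\omega[\mu_t\to\delta_\omega]=1$ for every $\omega$ and every initial belief, with or without full support, such that $\mu_0(\{\omega\})>0$.*

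Conversely, a mixed belief at which responsiveness fails never moves. With finitely many states, Assumption 1 therefore says exactly that correctly specified agents learn the truth whenever they do not rule it out. This is the conclusion whose robustness we study.

### 3.2 Robustness and speed

An environment is an ***$\varepsilon$-perturbation*** if, for all $\mu$ and $\omega$,
$$\|P_\mu-\Pi^*_\mu\|\le\varepsilon\qquad\text{and}\qquad\|\hat P_\mu(\cdot|\omega)-\Pi_\mu(\cdot|\omega)\|\le\varepsilon.$$
It is a ***data perturbation*** if $\hat P=\Pi$. In that case the agents' model, and hence their behavior at each belief, is unchanged.

**Definition 1.** Learning is:

1. ***robust*** if for each open $B\ni\omega^*$ there is $\varepsilon>0$ such that $\mu_t(B)\to1$ almost surely, in every $\varepsilon$-perturbation and from every prior;
2. ***fast*** if for each open $B\ni\omega^*$ and each prior, $\limsup_t\frac1t\log\mathbb E_{\mathbb Q^{\omega^*}}[\mu_t(\Omega\setminus B)]<0$.

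If $\Omega$ is finite, robustness means that $\delta_{\omega^*}$ is globally stable in all nearby environments. Speed is a property of the benchmark alone.

### 3.3 Self-confirming beliefs

In the spirit of Fudenberg and Levine (1993), call $\mu$ ***self-confirming*** if $\Pi_\mu(\cdot|\omega)=\Pi^*_\mu$ for all $\omega\in\operatorname{supp}\mu$. Under Assumption 1, the self-confirming beliefs are the point masses on
$$S:=\{\omega:\Pi_{\delta_\omega}(\cdot|\omega)=\Pi^*_{\delta_\omega}\}.$$

Slightly misspecified beliefs need not converge. The following result shows that they still spend almost all their time near self-confirming beliefs.

**Proposition 1.** *Let $\Pi$ be any model, responsive or not. Let $U$ be an open set containing all self-confirming beliefs, and let $\theta>0$. There are $\varepsilon,c>0$, and for each prior a constant $C$, such that in every $\varepsilon$-perturbation,*
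$$\mathbb P\big[\#\{s<t:\mu_s\notin U\}>\theta t\big]\le Ce^{-ct}\qquad\text{for all }t.$$

To see the idea, consider the agent's forecast of the next signal. If it is wrong, the log probability of the truth rises in expectation. If it is right, her belief moves like a martingale, so any strictly convex function of the belief rises in expectation unless the belief is self-confirming. A weighted sum of these two quantities is bounded above and has positive drift outside $U$. This property survives perturbation.

## 4 Speed and robustness

Our first main result locates the boundary between robust and fragile learning.

**Theorem 1 (Fast or fragile).** *The following are equivalent:*

*(i) Learning is robust.*

*(ii) Learning is fast.*

*(iii) For every $\omega\ne\omega^*$,*
$$\Pi_{\delta_{\omega^*}}(\cdot|\omega)\ne\Pi^*_{\delta_{\omega^*}}\qquad\text{and}\qquad\Pi_{\delta_\omega}(\cdot|\omega)\ne\Pi^*_{\delta_\omega}.\tag{1}$$

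*If $\Omega$ is finite, these are also equivalent to robustness against data perturbations alone.*

With $N$ states, robustness is thus decided by $2(N-1)$ comparisons of signal distributions. The first condition in (1) says that an agent who knows the truth keeps collecting evidence against $\omega$. The second says that an agent who is sure of $\omega$ does so too. The truth need not strictly outperform $\omega$ at other beliefs, as Example 1(a) shows.

For sufficiency, the second condition makes $\delta_{\omega^*}$ the only self-confirming belief. By Proposition 1, nearly all data are then generated close to $\delta_{\omega^*}$. By the first condition, these data refute false states at an exponential rate.

For necessity, suppose that $\omega$ and $\omega^*$ agree at one of the two beliefs. Near that belief, a small perturbation can make the data look exactly as they would in state $\omega$. The benchmark's ability to learn $\omega$ when it is true then works against the agent. Likewise, in the benchmark itself, chance imitates $\omega$ near that belief at a vanishing cost in log-likelihood per period, which rules out an exponential rate.

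## 5 The extent of fragility

From now on $\Omega$ is finite, with $N$ elements.

### 5.1 Attainable long-run beliefs

Write $\omega\to\omega'$ if $\Pi_{\delta_\omega}(\cdot|\omega')=\Pi^*_{\delta_\omega}$. That is, $\omega'$ fits the data that arise under certainty of $\omega$. Let $R$ be the set of states that can be reached by a path
$$\omega^*=k_0\to k_1\to\cdots\to k_m,\qquad m\ge0,\quad k_0,\ldots,k_m\in S.$$
Fix a prior, and let $p_\varepsilon(\omega)$ be the supremum of $\mathbb P[\mu_t\to\delta_\omega]$ over all $\varepsilon$-perturbations.

**Theorem 2 (Attainable limits).**

1. *If $\omega\notin S$, then $p_\varepsilon(\omega)=0$ for all small $\varepsilon$.*
2. *If $\omega\in S\setminus R$, then $p_\varepsilon(\omega)>0$ for all $\varepsilon>0$, but $p_\varepsilon(\omega)\to0$ as $\varepsilon\to0$.*
3. *If $\omega\in R$ and $|Z|\ge3$, then for every $\varepsilon>0$ there is an $\varepsilon$-perturbation in which $\delta_\omega$ is globally stable. If $\Pi$ is Lipschitz in $\mu$, one can take $P=\Pi^*$ and $\hat P_\mu(\cdot|j)=\Pi_\mu(\cdot|j)+b_j$, for any profile $(b_j)_{j\in\Omega}$ of belief-independent errors in a nonempty open set.*

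Worst-case mislearning therefore obeys a zero-one law in the limit, and the dividing line does not depend on the prior. In the Lipschitz case the harmful errors need neither vary with beliefs nor be finely tuned. The requirement $|Z|\ge3$ holds whenever agents observe an irrelevant coin flip along with their signal.

For part 3, we take a shortest path to $\omega$ and make the agent's error slightly smaller at each successive state on it. Near $\delta_{k_i}$, only $k_{i+1}$ then fits better than $k_i$, so beliefs are handed along the path. Proposition 1 ensures that they cannot be absorbed elsewhere. For part 2, beliefs first approach the truth. While they stay near $R$, evidence against $S\setminus R$ accumulates linearly, and later excursions are too rare to erase it.

FII say that a model has *non-identification at point-mass beliefs* (NIP) if $\Pi_{\delta_\omega}(\cdot|\omega')$ never depends on $\omega'$. Under NIP, $R=\Omega$, so every state is attainable. Almost sure mislearning can then also be produced without changing the agents' model, for any number of signals.

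**Proposition 2.** *Under NIP, for every $\varepsilon>0$ there is a data perturbation of size at most $\varepsilon$ in which, from every prior, beliefs converge almost surely to a point mass on a false state.*

### 5.2 The horizon of the benchmark

Theorem 2 takes $t\to\infty$ before $\varepsilon\to0$. In the opposite order of limits, misspecification is irrelevant. To locate the transition, say that $\Pi$ has ***order*** $\alpha>0$ if there are $c_0,C_0>0$ with
$$c_0\,d(\mu)^\alpha\le\|\Pi_\mu(\cdot|\omega)-\Pi_\mu(\cdot|\omega')\|\le C_0\,d(\mu)^\alpha\qquad\text{for all }\mu\text{ and }\omega\ne\omega'.\tag{2}$$
This is a quantitative form of NIP.

**Theorem 3 (Breakdown horizon).** *Suppose $\Pi$ has order $\alpha$. Fix a prior and $\eta\in(0,1)$, and let $\varepsilon\to0$.*

1. *Let $\beta<2+2/\alpha$, and let $T_\varepsilon\to\infty$ be dates with $T_\varepsilon\le\varepsilon^{-\beta}$. Then $\mathbb P[\mu_{T_\varepsilon}(\omega^*)\ge1-\eta]\to1$, uniformly over all $\varepsilon$-perturbations.*
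2. *Let $\beta>2+2/\alpha$ and $\omega\ne\omega^*$. Then there are $\varepsilon$-perturbations along which*
$$\mathbb P\big[\mu_t(\omega)\ge1-\eta\text{ for all }t\ge\varepsilon^{-\beta}\big]\to1.$$

A perturbation of size $\varepsilon$ can change the law of the data substantially within order $\varepsilon^{-2}$ periods. The benchmark's prediction for beliefs thus outlasts its prediction for the data by a factor of about $\varepsilon^{-2/\alpha}$.

To understand the exponent, let $r=\varepsilon^{1/\alpha}$. Misspecification competes with information only when doubt is of order $r$ or less. At doubt $r$, the odds of a false state take about $\varepsilon^{-2}$ periods to change by a constant factor. To become entrenched, these odds must climb from $r$ to $1/r$. They are nearly a martingale on the way, so each attempt succeeds with probability about $r^2$. The total time is $\varepsilon^{-2}r^{-2}$.

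## 6 Applications

### 6.1 Costly information acquisition

Let $\Omega\subset(0,1)$, $Z=\{0,1\}$, and $\Pi_\mu(1|\omega)=q+\gamma(\mu)\omega$. The precision $\gamma(\mu)\in[0,\bar\gamma]$ maximizes the expected reduction in posterior variance minus the cost $\gamma^n$. Here $n>2$ and $0<q<q+\bar\gamma<1$. As in FII, we assume that $\gamma(\cdot)$ is continuous. A true base rate different from $q$ is a data perturbation.

**Proposition 3.** *This model has order $\alpha=2/(n-2)$. Its breakdown exponent is therefore $2+2/\alpha=n$.*

Every $n>2$ yields the same asymptotic fragility. But the cheaper small amounts of information are, the longer the agent is protected.

### 6.2 Sequential social learning

Agent $t$ observes all earlier actions and a private signal $s_t$, and chooses an action $z_t\in Z$. In state $j$, private signals are i.i.d. with positive density $\phi_j$. We assume $\int\phi_j^2/\phi_k<\infty$ for all $j,k$, which allows Gaussian signals with a common variance.

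Preferences are private. An agent with posterior $\nu$ chooses $z$ with probability $\sigma(z|\nu)$, but everyone believes that this probability is $\hat\sigma(z|\nu)$. Both rules are positive and continuously differentiable. If $\mu_{[s]}$ denotes the update of the public belief $\mu$ after private signal $s$, then
$$P_\mu(z|j)=\int\sigma(z|\mu_{[s]})\phi_j(s)\,ds,\qquad\hat P_\mu(z|j)=\int\hat\sigma(z|\mu_{[s]})\phi_j(s)\,ds.$$
Let $\mathbb P^j$ be the true law of the action history in state $j$. We impose no order on states or actions, and $\hat\sigma$ need not be close to $\sigma$.

Let $\partial_j\hat\sigma(z|\delta_k)$ be the derivative at $\delta_k$ in the direction $\delta_j-\delta_k$, and define
$$c_{kj}:=\sum_z\sigma(z|\delta_k)\,\frac{\partial_j\hat\sigma(z|\delta_k)}{\hat\sigma(z|\delta_k)}.$$
Thus $c_{kj}>0$ means that agents who are certain of $k$ appear to their peers to lean toward $j$. Call the misspecification ***regular*** if for every $k$ and every nonzero vector $(x_j)_{j\ne k}\ge0$,
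$$\sum_{j\ne k}c_{kj}x_j(\phi_j-\phi_k)\ \text{ is not almost everywhere zero.}\tag{3}$$

If the densities are linearly independent, (3) just says that every $c_{kj}$ is nonzero. If also every vector $\partial_j\hat\sigma(\cdot|\delta_k)$ is nonzero, this excludes only finitely many hyperplanes of values of $(\sigma(\cdot|\delta_k))_k$. Correct specification lies on all of them.

**Theorem 4 (Finite information).** *Suppose that $\hat P$ is responsive and the misspecification is regular. Fix a prior, and let $\mathcal C$ be the event that the public belief converges. Then the restrictions of the laws $\mathbb P^j$ to $\mathcal C$ are mutually absolutely continuous. Moreover:*

1. *The set of beliefs to which $\mu_t$ converges with positive probability is the same in all states. In particular, agents learn the truth almost surely in at most one state.*
2. *On $\mathcal C$, an observer who has a full-support prior, knows $\sigma$ and $\hat\sigma$, and sees all actions almost surely has a full-support limit posterior.*
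3. *If $P_\mu(\cdot|j)\ne P_\mu(\cdot|k)$ for all mixed $\mu$ and $j\ne k$, then, up to null sets, this observer learns the state if and only if the public belief fails to converge.*

Under correct specification, beliefs converge and reveal the state. Under regular misspecification, however small, convergence and revelation exclude each other.

The reason is that correctly specified doubt vanishes just slowly enough for the total information in actions to be infinite. Misspecification adds a first-order drift, which either repels beliefs from certainty or takes them there too quickly. With many states, these drifts could interact in complicated ways. The key observation is that near $\delta_k$, with $x_j=\mu(j)/\mu(k)$, the drift of $\sum_jc_{kj}x_j$ is to leading order a variance. It is therefore positive whatever the signs of the $c_{kj}$, and this bounds the total information.

We now specialize to FII's ***threshold model***. States are ordered, actions are binary, and signals satisfy the strict monotone likelihood ratio property. Type $\theta\in\mathbb R$ gains $v(\theta,j)$ from action $1$. The gain is strictly increasing in $j$, negative for low $\theta$, and positive for high $\theta$. Types have distribution $F$, perceived as $\hat F$. We assume that $\partial v/\partial\theta$ and both type densities are continuous and positive. Let $\theta_k$ solve $v(\theta_k,k)=0$.

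**Proposition 4.** *In the threshold model, both $\hat P$ and the true model $P_\mu(\cdot|j)$ have order $1$. The misspecification is regular if and only if $F(\theta_k)\ne\hat F(\theta_k)$ for all $k$.*

The breakdown exponent is thus $4$, regardless of signals, tastes, and the number of states. If $F<\hat F$ everywhere, FII (2020a, Proposition 4) show that beliefs converge almost surely to the highest state, whichever state is true. Theorem 4 then implies that the laws $\mathbb P^j$ are mutually absolutely continuous. No procedure can consistently infer the state from the actions.

## 7 Concluding remarks

In this framework, whether complete learning is robust can be read off the correctly specified model: it is robust exactly when it occurs at an exponential rate. When it does not, the signal distributions at point-mass beliefs determine which errors are possible, and their behavior near those beliefs determines when the errors can appear.

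The results have three limitations. First, we assume that signal probabilities are continuous and bounded away from zero, which excludes models where information comes from increasingly rare contrarian actions (Smith and Sørensen, 2000). Second, Theorem 2(3) is proved only for three or more signals, although Proposition 2 and Theorem 3 also cover binary ones. Third, Theorem 3 identifies a worst-case exponent, and a particular misspecification may take longer to do harm.

## Appendix: Main Proofs

## A Preliminaries

Throughout, $\kappa>0$ is a lower bound on all true and perceived signal probabilities. For perturbations we take $\kappa=\frac12\min\Pi$ and $\varepsilon\le\kappa$. Log odds then change by at most $L:=\log(1/\kappa)$ per period. The Kullback–Leibler divergence $\mathrm{KL}(p,q)$ lies between two positive multiples of $\|p-q\|^2$.

The *drift* of a function $f$ is $\mathcal Df(\mu):=\sum_zP_\mu(z)f(\mu^z)-f(\mu)$. Positive constants $c,C$ may change from line to line. We use Ville's inequality: a nonnegative supermartingale starting at $x$ ever reaches $y$ with probability at most $x/y$.

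**Lemma 2.** *If $\hat P$ is responsive, then almost surely $\mu_t$ does not converge to a mixed belief.*

*Proof.* Almost surely every signal occurs infinitely often. Since $\mu\mapsto\mu^z$ is continuous, any limit $\mu$ satisfies $\mu^z=\mu$ for all $z$. Hence $\hat P_\mu(\cdot|\omega)$ is constant on $\operatorname{supp}\mu$, so $\mu$ is not mixed. □

*Proof of Lemma 1.* Draw the state from $\mu_0$ and signals from $\Pi$. Then $\mu_t$ is the posterior. By martingale convergence it tends to the conditional law of the state given all signals. By the argument for Lemma 2 this limit is a point mass, so it is almost surely the point mass on the realized state. Now condition on the state being $\omega$. □

The next lemma adapts an argument from Bohren (2016) and FII (2020a, Lemma 4).

**Lemma 3.** *Let $\Omega$ be finite and $\hat P$ responsive. Let $E$ be the event that $\mu_t$ converges to one of a given set of point masses. Suppose $\mathbb P[E]$ is bounded away from zero over priors in an open neighborhood $W$ of $\delta_k$. Then for each $\eta>0$ the same holds over priors with $\mu_0(k)\ge\eta$. Moreover, $E$ occurs almost surely on $\{\limsup_t\mu_t(k)>0\}$.*

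*Proof.* By Lemma 1 applied to $\hat P$, from each belief with $\mu(k)\ge\eta$ some finite signal string leads into $W$. The same string works for nearby beliefs. By compactness, strings of length at most some $T$ suffice, and each has probability at least $\kappa^T$. This proves the first claim. The second follows from the Markov property and Lévy's zero-one law, $\mathbb P[E\,|\,z_0,\ldots,z_{t-1}]\to\mathbf 1_E$. □

**Lemma 4.** *Let $\Omega$ be finite and $\hat P=\Pi$. Suppose $P_\mu=\Pi_\mu(\cdot|\omega)$ on an open neighborhood $U$ of $\delta_k$. If $k\ne\omega$, then $\mathbb P[\mu_t\to\delta_k]=0$ from every prior. If $k=\omega$, this probability is positive from every prior, and at least $1/2$ from priors near $\delta_\omega$.*

*Proof.* The event $\{\mu_t\to\delta_k\}$ is a countable union of events of the following form: a given finite history occurs, and from then on beliefs stay in $U$ and converge to $\delta_k$. The history has positive probability under both $\mathbb P$ and $\mathbb Q^\omega$, and the continuation has the same conditional probability under both. So $\{\mu_t\to\delta_k\}$ is $\mathbb P$-null if and only if it is $\mathbb Q^\omega$-null, and Lemma 1 applies.

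For the last claim, $(1-\mu_t(\omega))/\mu_t(\omega)$ is a $\mathbb Q^\omega$-martingale. From priors near $\delta_\omega$, Ville's inequality shows that beliefs never leave $U$ with probability at least $1/2$. The two laws agree on this event. □

**Lemma 5.** *For $p\in(0,1)$ there are $c,C>0$ such that, for all $P,Q,Q'\in\Delta(Z)$ with entries at least $\kappa$,*
$$\sum_zP(z)\Big(\frac{Q'(z)}{Q(z)}\Big)^p-1\le C\|P-Q\|^2-c\|Q'-Q\|^2.$$

*Proof.* Put $u=(Q'-Q)/Q$. On the bounded range of $u$, we have $(1+u)^p\le1+pu-cu^2$. Since $\sum_zQ(z)u(z)=0$, the left side is at most $C\|P-Q\|\|Q'-Q\|-c\|Q'-Q\|^2$. Apply the arithmetic-geometric mean inequality. □

## B Proofs for Sections 3 and 4

For a Borel set $A$ with $\mu(A)>0$, let $\hat P_\mu(z|A)$ be the $\mu$-average of $\hat P_\mu(z|\cdot)$ over $A$. Then $\mu^z(A)/\mu(A)=\hat P_\mu(z|A)/\hat P_\mu(z|\Omega)$.

### B.1 Proof of Proposition 1

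Let $(f_n)_{n\ge1}$ be dense in the unit ball of $C(\Omega)$, and set $H(\mu):=\sum_n2^{-n}(\int f_n\,d\mu)^2$. This function is continuous, strictly convex, Lipschitz in total variation, and takes values in $[0,1]$. Using benchmark updates, define the continuous functions
$$g_1(\mu):=\mathrm{KL}\big(\Pi^*_\mu,\Pi_\mu(\cdot|\Omega)\big),\qquad g_2(\mu):=\sum_z\Pi^*_\mu(z)H(\mu^z)-H(\mu).$$

If $g_1(\mu)=0$, then $\sum_z\Pi^*_\mu(z)\mu^z=\mu$, so $g_2(\mu)\ge0$. Equality requires $\mu^z=\mu$ for all $z$. In that case $\Pi_\mu(\cdot|\omega)=\Pi_\mu(\cdot|\Omega)=\Pi^*_\mu$ on $\operatorname{supp}\mu$, so $\mu$ is self-confirming. Hence there is $a>0$ with $g_2>a$ on the compact set $\{g_1=0\}\setminus U$.

The function $G:=g_2-a\mathbf 1_{U^c}+a\theta/4$ is bounded, lower semicontinuous, and positive on $\{g_1=0\}$. So $g_1$ is bounded away from zero on the compact set $\{G\le0\}$. For a large constant $M$, we therefore have
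$$Mg_1+g_2\ge a\mathbf 1_{U^c}-a\theta/4\qquad\text{everywhere.}$$

Let $B_0$ be an open ball around $\omega^*$, and put $V(\mu):=M\log\mu(B_0)+H(\mu)$. As $\varepsilon$ and the radius of $B_0$ tend to zero, the drifts of $\log\mu(B_0)$ and $H$ tend to $g_1$ and $g_2$. The convergence is uniform over $\varepsilon$-perturbations and over beliefs with $\mu(B_0)>0$. We can thus fix $\varepsilon$ and $B_0$ so that $\mathcal DV\ge a\mathbf 1_{U^c}-a\theta/2$.

Now $V\le1$, and its increments are bounded by $ML+1$. If more than $\theta t$ of the first $t$ beliefs lie outside $U$, the cumulative drift is at least $a\theta t/2$. The martingale part of $V(\mu_t)-V(\mu_0)$ is then at most $1-V(\mu_0)-a\theta t/2$. The Azuma–Hoeffding inequality gives the result. □

### B.2 Proof of Theorem 1

**(iii) implies (i) and (ii).** By (1) and Assumption 1, the only self-confirming belief is $\delta_{\omega^*}$. Fix an open $B\ni\omega^*$. By (1) and compactness, there is $a>0$ with
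$$\mathrm{KL}\big(\Pi^*_{\delta_{\omega^*}},\Pi_{\delta_{\omega^*}}(\cdot|\omega)\big)\ge4a\qquad\text{for all }\omega\notin B.$$

By uniform continuity, we can choose an open $U\ni\delta_{\omega^*}$, an open ball $B_1\ni\omega^*$, and a finite Borel partition of $\Omega\setminus B$ with the following property. For all small $\varepsilon$ and each cell $A$ of positive prior probability, the drift of $\log(\mu(A)/\mu(B_1))$ is at most $-3a$ on $U$. Elsewhere it is at most $L$.

Apply Proposition 1 with $\theta=a/(3a+L)$. Outside an event of exponentially small probability, the cumulative drift up to date $t$ is at most $-2at$. By Azuma–Hoeffding, outside another such event the martingale part is at most $at$. Then $\mu_t(A)\le e^{-at}/\mu_0(B_1)$.

Summing over cells gives $\mathbb E[\mu_t(\Omega\setminus B)]\le Ce^{-ct}$ in every $\varepsilon$-perturbation, where $\varepsilon$ does not depend on the prior. Applied to the benchmark, this is (ii). Summability over $t$ gives (i).

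For the converse implications, suppose that $\omega\ne\omega^*$ violates (1). Thus $\Pi_\nu(\cdot|\omega)=\Pi^*_\nu$ for some $\nu\in\{\delta_{\omega^*},\delta_\omega\}$. Let $B$ be an open ball around $\omega^*$ whose closure excludes $\omega$.

**Failure of (ii).** Take a prior with an atom at $\omega$.

First let $\nu=\delta_{\omega^*}$. If learning were fast, then $\mathbb Q^{\omega^*}$-almost surely $\mu_t\to\delta_{\omega^*}$ and $\mu_t(\{\omega\})$ would decay exponentially. But when $\mu_t\to\nu$, the increments $\log[\Pi_{\mu_t}(z_t|\omega)/\Pi_{\mu_t}(z_t|\Omega)]$ of $\log\mu_t(\{\omega\})$ tend to zero. This is a contradiction.

Next let $\nu=\delta_\omega$, and define $\Lambda_t:=\prod_{s<t}\Pi^*_{\mu_s}(z_s)/\Pi_{\mu_s}(z_s|\omega)$. By Lemma 1, $\mathbb Q^\omega$-almost surely $\mu_t\to\nu$. Hence $\mu_t(\Omega\setminus B)\to1$ and $t^{-1}\log\Lambda_t\to0$. For every $c>0$ and all large $t$,
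$$\mathbb E_{\mathbb Q^{\omega^*}}[\mu_t(\Omega\setminus B)]=\mathbb E_{\mathbb Q^\omega}[\Lambda_t\,\mu_t(\Omega\setminus B)]\ge\tfrac14e^{-ct}.$$
So learning is not fast.

**Failure of (i).** Fix $\varepsilon>0$. Let $P=\Pi^*$. Obtain each $\hat P_\mu(\cdot|\omega')$ by moving $\Pi_\mu(\cdot|\omega')$ a distance $\varepsilon$ toward $\Pi^*_\mu$, stopping if it arrives. This is an $\varepsilon$-perturbation. On an open neighborhood $U$ of $\nu$, it satisfies $\hat P_\mu(\cdot|\omega)=\hat P_\mu(\cdot|\omega^*)=P_\mu$.

Choose $\nu'\in U$ supported in $\{\omega,\omega^*\}$ with $\nu'(\{\omega\})>0$. Take the prior proportional to $\nu'+\lambda m_0$, where $m_0$ is a full-support probability measure and $\lambda>0$. Let $m_t$ have density $\prod_{s<t}\hat P_{\mu_s}(z_s|\cdot)/P_{\mu_s}(z_s)$ with respect to $m_0$. Its total mass is a martingale starting at one, so it stays below $2$ forever with probability at least $1/2$.

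As long as all earlier beliefs lie in $U$, the belief $\mu_t$ is proportional to $\nu'+\lambda m_t$. For small $\lambda$, induction shows that on the above event beliefs never leave $U$. Then $\mu_t(\{\omega\})\ge\nu'(\{\omega\})/(1+2\lambda)$ for all $t$, so $\mu_t(B)\not\to1$.

**Data perturbations.** Let $\Omega$ be finite. Keep $\hat P=\Pi$, and obtain $P_\mu$ by moving $\Pi^*_\mu$ a distance $\varepsilon$ toward $\Pi_\mu(\cdot|\omega)$, stopping if it arrives. Then $P_\mu=\Pi_\mu(\cdot|\omega)$ near $\nu$. By Lemma 4, either convergence to $\delta_{\omega^*}$ has probability zero, or convergence to $\delta_\omega$ has positive probability. □

## C Proofs for Section 5

### C.1 Proof of Theorem 2

**Part 1.** Apply Proposition 1 with $\theta=1/2$ and a set $U$ whose closure excludes $\delta_\omega$. By Borel–Cantelli, beliefs visit $U$ infinitely often.

**Part 2.** The data perturbation at the end of Appendix B.2 shows that $p_\varepsilon(\omega)>0$.

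There is no arrow from any $k\in R$ to any $j\in S\setminus R$. We can therefore choose $a>0$ and open neighborhoods $U_k\subseteq\{\mu(k)>1/2\}$ of $\delta_k$, for $k\in S$, with the following property. For all small $\varepsilon$ and all $j\in S\setminus R$, the drift of $\ell^j:=\log(\mu(j)/\mu(\omega^*))$ is at most $-3a$ on $U_R:=\bigcup_{k\in R}U_k$. Let $M^j_t$ be the martingale part of $\ell^j_t-\ell^j_0$, and put $\theta:=a/(6a+2L)$.

Fix $\gamma>0$. For a date $t_0$, consider two events:

- $E_1$: for every $t\ge t_0$, at most $\theta t$ of the first $t$ beliefs lie outside $\bigcup_{k\in S}U_k$, and $\ell^j_0+M^j_t\le at$ for all $j\in S\setminus R$.
- $E_2$: at most $\theta t_0$ of the first $t_0$ beliefs lie outside $U_{\omega^*}$.

For large $t_0$, Proposition 1 and Azuma–Hoeffding give $\mathbb P[E_1]>1-\gamma$, uniformly over all sufficiently small perturbations. For large $t_0$, Lemma 1 gives $\mathbb P[E_2]>1-\gamma$ in the benchmark. Fix such a $t_0$. Since $E_2$ depends on finitely many histories and $U_{\omega^*}$ is open, the latter bound also holds in all $\varepsilon$-perturbations once $\varepsilon$ is small.

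On $E_1\cap E_2$, suppose that $t\ge t_0$ is the first date from $t_0$ on at which $\mu_t\in U_j$ for some $j\in S\setminus R$. At most $\theta t_0+\theta t\le2\theta t$ earlier beliefs lie outside $U_R$. Hence
$$\ell^j_t\le at-3at+(3a+L)\,2\theta t=-at<0,$$
which contradicts $\mu_t(j)>1/2$. Thus $p_\varepsilon(\omega)\le2\gamma$ for small $\varepsilon$.

**Part 3.** We may assume that $\Pi$ is Lipschitz. Otherwise replace it by a close Bernstein approximation: the expectation of $\Pi_{\bar\mu}(\cdot|j)$, where $\bar\mu$ is the empirical distribution of many independent draws from $\mu$. This is polynomial in $\mu$, has full support, and agrees with $\Pi$ at point masses, so it has the same arrows. The argument below does not use responsiveness of $\Pi$.

Let $\omega^*=k_0\to\cdots\to k_m=\omega$ be a shortest path in $S$, and let $K$ be its set of states. Let $\mathcal V:=\{v\in\mathbb R^Z:\sum_zv(z)=0\}$. For small $b\in\mathcal V^\Omega$, consider the environment $(\Pi^*,\Pi+b)$. Say that one state *fits better* than another at a belief if its perceived distribution has strictly smaller divergence $\mathrm{KL}(P_\mu,\cdot)$.

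*Step 1: choice of errors.* We show that every neighborhood of $0$ contains a nonempty open set of $b$ such that:

(a) from every prior, $\limsup_t\mu_t(K)>0$ almost surely;

(b) at each $\delta_{k_i}$ with $i<m$, state $k_{i+1}$ fits better than $k_i$, which fits better than all remaining states; and at $\delta_{k_m}$, state $k_m$ fits better than all others;

(c) the model $\Pi+b$ is responsive.

First choose a small $b^\circ$ that vanishes on $K$ and meets two requirements:

- There is no nonempty $J\subseteq\Omega\setminus K$ and $\mu\in\Delta(J)$ with $b^\circ_j=\Pi^*_\mu-\Pi_\mu(\cdot|j)$ for all $j\in J$.
- For all $j\notin K$ and $k\in K$, we have $b^\circ_j\ne\Pi^*_{\delta_k}-\Pi_{\delta_k}(\cdot|j)$.

These exclude only a null set of $(b^\circ_j)_{j\notin K}$, since a Lipschitz image of $\Delta(J)$ is null in $\mathcal V^J$.

View $\Pi+b^\circ$ as a new benchmark. Its true distribution is still $\Pi^*$. By the first requirement, its self-confirming beliefs form a compact subset of $\{\mu(K)>0\}$, and hence lie in $\{\mu(K)>\eta\}$ for some $\eta>0$. Proposition 1 and Borel–Cantelli now give (a) for all $b$ near $b^\circ$.

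Under $b^\circ$, the states with zero divergence at $\delta_{k_i}$ are exactly the $k_l$ with $k_i\to k_l$, by the second requirement. They include $k_i$ and, if $i<m$, also $k_{i+1}$. They include no $k_l$ with $l>i+1$, because the path is shortest. Now set $b_{k_l}=(m-l)v$ for a tiny nonzero $v\in\mathcal V$, and keep $b_j=b^\circ_j$ off $K$. Since $s\mapsto\mathrm{KL}(p,p+sv)$ is strictly increasing for $s\ge0$, property (b) holds. It continues to hold for nearby $b$.

Finally, (c) can fail only if there are $J$ with $|J|\ge2$, $i\in J$, and $\mu\in\Delta(J)$ such that
$$b_j-b_i=\Pi_\mu(\cdot|i)-\Pi_\mu(\cdot|j)\qquad\text{for all }j\in J\setminus\{i\}.$$
The right side ranges over a Lipschitz image of a simplex of dimension $|J|-1$. It lies in a space of dimension $(|J|-1)(|Z|-1)>|J|-1$. Removing a closed null set of $b$ therefore gives (c).

*Step 2: convergence.* Fix such a $b$, and let $E:=\{\mu_t\to\delta_\omega\}$. We show by backward induction on $i$ that $\mathbb P[E]$ is bounded away from zero over priors near $\delta_{k_i}$. Together with (a) and Lemma 3, this gives $\mathbb P[E]=1$ from every prior.

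Put $x_j:=\mu(j)/\mu(k_i)$. Let $J$ be the set of states that fit worse than $k_i$ at $\delta_{k_i}$. For $j\in J$, the function
$$p\mapsto\sum_zP_\mu(z)\big[\hat P_\mu(z|j)/\hat P_\mu(z|k_i)\big]^p$$
at $\mu=\delta_{k_i}$ has value one and negative derivative at $p=0$. By continuity there are $p,r,a>0$ such that, on $B:=\{x_j<r\text{ for all }j\ne k_i\}$,
$$\mathcal D(x_j^p)\le-a\,x_j^p\quad\text{for }j\in J,\qquad\text{and}\qquad\mathcal D(\log x_{k_{i+1}})\ge a\quad\text{if }i<m.$$
Let $\tau$ be the exit time from $B$. From priors near $\delta_{k_i}$, Ville's inequality shows that with probability at least $1/2$, all $x_j$ with $j\in J$ stay below $r$ up to and including $\tau$.

If $i=m$, then $\tau=\infty$ on this event. Also $\mathbb E[x_{j,t}^p\mathbf 1\{\tau>t\}]$ decays geometrically for each $j\ne k_m$, so $E$ occurs almost surely on it.

If $i<m$, then $\tau<\infty$ almost surely, because $\log x_{k_{i+1}}$ has drift at least $a$ and is bounded above until $\tau$. On the above event, exit occurs with $x_{k_{i+1}}\ge r$ and all other odds below $r$. Hence $\mu_\tau(k_{i+1})\ge1/(N+1/r)$. The induction hypothesis and Lemma 3 complete the step. □

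### C.2 Proof of Proposition 2

Under NIP, the distributions $\Pi_\mu(\cdot|j)$ are all within $\varepsilon$ of $\Pi^*_\mu$ near each point mass. Fix a false state $\omega$. Using continuous cutoffs, choose a data perturbation with $P_\mu=\Pi_\mu(\cdot|j)$ near $\delta_j$ for each $j\ne\omega^*$, and $P_\mu=\Pi_\mu(\cdot|\omega)$ near $\delta_{\omega^*}$.

By Lemma 4, beliefs almost surely do not converge to $\delta_{\omega^*}$. So $\limsup_t\mu_t(j)>0$ for some $j\ne\omega^*$. By the last claim of Lemma 4, Lemma 3 applies at each such $j$ to the event of convergence to a false point mass. □

### C.3 Proof of Theorem 3

Let $x_j:=\mu(j)/\mu(\omega^*)$ for $j\ne\omega^*$. Constants do not depend on $\varepsilon$, on the perturbation, or on the parameters $Y$ and $\eta'$ below.

**Part 1.** Choose $p,\gamma\in(0,1)$ with $\beta<2+p(1+\gamma)/\alpha$. Put $X:=\max_jx_j$ and $W:=\sum_jx_j^p$, so that $X^p\le W\le NX^p$. The most likely state has probability at least $1/N$, which gives $d(\mu)\ge\min\{X,1/X\}/N$.

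In an $\varepsilon$-perturbation,
$$\|P_\mu-\hat P_\mu(\cdot|\omega^*)\|\le2\varepsilon,\qquad\|\hat P_\mu(\cdot|j)-\hat P_\mu(\cdot|\omega^*)\|\ge c_0d(\mu)^\alpha-2\varepsilon.$$
Lemma 5 gives $\mathcal DW\le C\varepsilon^2W$ everywhere. If $r:=(M\varepsilon)^{1/\alpha}$ for a large constant $M$, it also gives
$$\mathcal DW\le-c\min\{X,1/X\}^{2\alpha}\,W\qquad\text{when }r\le X\le1/r.\tag{4}$$
Together these imply
$$\mathcal DW\le C\varepsilon^2r^p\qquad\text{when }X\le1/r.\tag{5}$$

Write $T=T_\varepsilon$, $w:=\min\{T,\lceil\varepsilon^{-2}\rceil\}$, and $Y:=w^{\gamma/(2\alpha)}$. Then $Y\to\infty$, and $Y\le1/r$ for small $\varepsilon$. Fix $\eta'\in(0,\eta/N)$. We bound three probabilities.

First, by (5), the process $W_t+C\varepsilon^2r^p(T-t)$ is a nonnegative supermartingale for $t\le T$ until $X$ exceeds $Y$. So
$$\mathbb P\Big[\max_{t\le T}X_t>Y\Big]\le Y^{-p}\big(W_0+C\varepsilon^2r^pT\big).$$
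If $w=T$, the bound is $O(Y^{-p})$. Otherwise it is $O(Y^{-p}+\varepsilon^{2+p(1+\gamma)/\alpha-\beta})$. In both cases it tends to zero.

Second, by (4), for small $\varepsilon$ the probability that $X_t\in(\eta',Y]$ for all $t\in[T-w,T]$ is at most
$$N(Y/\eta')^p(1-cY^{-2\alpha})^w\le N(Y/\eta')^p\exp(-cw^{1-\gamma}).$$
This also tends to zero.

Thus, with probability tending to one, $X_t\le\eta'$ at some date in $[T-w,T]$. Starting from the first such date, (5) and Ville's inequality bound the probability that $X$ exceeds $\eta/N$ by date $T$ by
$$(N/\eta)^p\big(N(\eta')^p+C\varepsilon^2r^pw\big).$$
If $X_T\le\eta/N$, then $\mu_T(\omega^*)\ge1-\eta$. Letting $\varepsilon\to0$ and then $\eta'\to0$ proves part 1.

**Part 2.** Label $\omega^*$ as $0$, $\omega$ as $1$, and any other states as $j\ge2$.

*Step 1: the perturbation.* Let $u$ be the uniform belief. For $\rho\le1/2$, define $\pi_\rho(\mu):=\mu+(\rho-d(\mu))_+(u-\mu)$. This map is continuous and fixes beliefs with $d(\mu)\ge\rho$. For all other beliefs, $d(\pi_\rho(\mu))\in[\rho/2,\rho]$.

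Put $D_j(\mu):=\Pi_\mu(\cdot|j)-\Pi^*_\mu$. By (2), $D_j(\pi_\rho(\mu))$ is within $2C_0\rho^\alpha$ of $D_j(\mu)$, and its norm is of order $\max\{d(\mu),\rho\}^\alpha$.

Define $\rho$ by $2C_0\rho^\alpha=\varepsilon$. Redefine $r:=\xi\rho$ for a small constant $\xi\in(0,1)$, and let $h:=\max\{d(\mu),r\}^\alpha$. Set
$$\hat P_\mu(\cdot|0)=\Pi^*_\mu,\qquad\hat P_\mu(\cdot|1)=\Pi^*_\mu+D_1(\pi_r(\mu)),\qquad\hat P_\mu(\cdot|j)=\Pi^*_\mu+D_j(\pi_\rho(\mu))\quad(j\ge2),$$
$$P_\mu=\Pi^*_\mu+\frac{r^\alpha}{h}\,D_1(\pi_r(\mu)).$$
This is an $\varepsilon$-perturbation with $\|P_\mu-\Pi^*_\mu\|\le C_0r^\alpha$. The true distribution is a mixture of $\hat P_\mu(\cdot|0)$ and $\hat P_\mu(\cdot|1)$, and it equals the latter when $d(\mu)\le r$.

Write $x:=x_1$ and $y:=\sum_{j\ge2}x_j$. We have three drift estimates:

(a) $\mathcal Dx=x\,(r^\alpha/h)\sum_zD_1(\pi_r(\mu))(z)^2/\Pi^*_\mu(z)\ge c\,r^{2\alpha}x$.

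(b) $\mathcal D(\sqrt{x_j})\le-c\,h^2\sqrt{x_j}$ for $j\ge2$. This follows from Lemma 5 once $\xi$ is fixed small enough.

(c) $\log x$ has increments $O(h)$ and drift $O(h^2)$. If $d(\mu)\le r$, its drift equals $\mathrm{KL}(\hat P_\mu(\cdot|1),\hat P_\mu(\cdot|0))\ge c\,h^2$.

*Step 2: time to reach the false state.* Fix a nondecreasing $C^2$ function $\psi$ that satisfies $\psi(s)=s$ for $s\le-L-2$ and is constant for $s\ge-L-1$. Define
$$G:=A\,\frac xr+\psi\Big(\log\frac xr\Big)-A\sum_{j\ge2}\sqrt{\frac{x_j}r}.$$
We claim that $\mathcal DG\ge c\,r^{2\alpha}$ everywhere if the constant $A$ is large. The first and third terms have nonnegative drift by (a) and (b). The middle term has drift at least $-Ch^2$ by (c) and Taylor's theorem. There are three cases.

- If $y>r/2$, the third term has drift at least $cAh^2$. This suffices because $h\ge r^\alpha$.
- If $x\ge r/2$, the middle term cannot change in one step, and the first has drift at least $cAr^{2\alpha}$.
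- Otherwise $d(\mu)\le x+y\le r$, so $h=r^\alpha$. If $\log(x/r)\le-2L-2$, the middle term has the drift of $\log x$, which is at least $c\,r^{2\alpha}$. If not, $x/r$ is bounded below and the first term has drift at least $cAr^{2\alpha}$.

This proves the claim. Fix $Y\ge4$, and let $\tau$ be the first date with $x\ge Y/r$. For small $\varepsilon$, we have $G\le CY/r^2$ up to and including $\tau$, and $G_0\ge-Cr^{-1/2}$. Optional stopping gives
$$\mathbb E[\tau]\le CYr^{-2-2\alpha}\le CY\varepsilon^{-2-2/\alpha}.$$
Hence $\mathbb P[\tau>\varepsilon^{-\beta}]\to0$.

*Step 3: staying there.* By (b) and Ville's inequality, $y$ ever exceeds $\sqrt Y$ with probability at most $CY^{-1/4}$. While $y\le\sqrt Y$ and $x\ge2\sqrt Y/r$, we have $1-\mu(1)\le(1+y)/x\le r$. In this region $P_\mu=\hat P_\mu(\cdot|1)$, so $1/x$ is a martingale. At $\tau$ it is at most $r/Y$. The probability of leaving the region through a fall in $x$ is therefore at most $2/\sqrt Y$.

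So with probability at least $1-CY^{-1/4}$, we have $\mu_t(1)\ge1-r$ for all $t\ge\tau$. Let $\varepsilon\to0$ and then $Y\to\infty$. □

## D Proofs for Section 6

### D.1 Proof of Proposition 3

Let $V$ be the variance of the state under $\mu$. It is of order $1-\sum_\omega\mu(\omega)^2$, which lies between $d(\mu)$ and $2d(\mu)$. The expected reduction in variance from precision $\gamma$ is $\gamma^2V^2/(p(1-p))$, where $p=q+\gamma\mathbb E_\mu[\omega]$. It thus lies between two positive multiples of $\gamma^2V^2$.

The optimal net gain is nonnegative, so $\gamma(\mu)\le CV^{2/(n-2)}$. Choosing $\gamma$ to be a small multiple of $V^{2/(n-2)}$ is feasible and yields a net gain of at least $cV^{2n/(n-2)}$. Hence $C\gamma(\mu)^2V^2\ge cV^{2n/(n-2)}$, so $\gamma(\mu)\ge cV^{2/(n-2)}$. This gives (2). □

### D.2 Proof of Theorem 4

Fix the true state $\omega$ and any state $k$. For $j\ne k$, put $x_j:=\mu(j)/\mu(k)$, and let $|x|:=\sum_{j\ne k}x_j$. Let $\ell_j:=\phi_j/\phi_k$, and let $\mathbb E_i$ denote expectation over the private signal in state $i$. The private posterior has odds $x_j\ell_j(s)$. Define
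$$\Gamma_{ij}:=\mathbb E_k[(\ell_i-1)(\ell_j-1)]=\mathbb E_i[\ell_j]-1,$$
which is finite by assumption.

*Step 1: expansion near certainty.* As a function of the private odds $y$, the perceived choice rule can be written as
$$\hat\sigma(z|\delta_k)+\sum_{j\ne k}y_j\,\partial_j\hat\sigma(z|\delta_k)+|y|\,e_z(y),$$
where $e_z$ is bounded and tends to zero as $y\to0$. Substitute $y_j=x_j\ell_j$, multiply by $\ell_i-1$, and apply $\mathbb E_k$. By dominated convergence,
$$\hat P_\mu(z|i)-\hat P_\mu(z|k)=\sum_{j\ne k}\Gamma_{ij}\,x_j\,\partial_j\hat\sigma(z|\delta_k)+o(|x|).\tag{6}$$
The same expansion for $\sigma$ shows that $\|P_\mu(\cdot|i)-P_\mu(\cdot|\omega)\|=O(|x|)$ for all $i$.

*Step 2: a bounded submartingale.* As $x\to0$, the ratio $P_\mu(z|\omega)/\hat P_\mu(z|k)$ tends to $\sigma(z|\delta_k)/\hat\sigma(z|\delta_k)$. By (6),
$$\mathcal Dx_i=x_i\sum_z\frac{P_\mu(z|\omega)}{\hat P_\mu(z|k)}\big(\hat P_\mu(z|i)-\hat P_\mu(z|k)\big)=x_i\Big(\sum_{j\ne k}\Gamma_{ij}c_{kj}x_j+o(|x|)\Big).$$
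For $\Phi:=\sum_{i\ne k}c_{ki}x_i$, it follows that
$$\mathcal D\Phi=\mathbb E_k\Big[\Big(\sum_{j\ne k}c_{kj}x_j(\ell_j-1)\Big)^2\Big]+o(|x|^2).$$
By (3), the leading term is positive on the compact set $\{x\ge0:|x|=1\}$. By homogeneity, there are $a,r>0$ such that $\mathcal D\Phi\ge a|x|^2$ whenever $|x|<r$.

Let $\tau_n$ be the first date $t\ge n$ with $|x_t|\ge r$. If $\tau_n>n$, then $|x_t|\le r/\kappa$ from $n$ through $\tau_n$, so $\Phi$ is bounded over these dates. Optional stopping gives
$$\mathbb E\sum_{n\le t<\tau_n}|x_t|^2<\infty.$$
If $\mu_t\to\delta_k$, then $\tau_n=\infty$ for some $n$. Hence $\sum_t|x_t|^2<\infty$ almost surely on this event.

*Step 3: absolute continuity.* Fix $i\ne\omega$, and let $H_t:=\|P_{\mu_t}(\cdot|i)-P_{\mu_t}(\cdot|\omega)\|^2$. By Lemma 2, the limit on $\mathcal C$ is almost surely a point mass. Steps 1 and 2 therefore give $\sum_tH_t<\infty$ on $\mathcal C$, $\mathbb P^\omega$-almost surely.

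The rest is the standard argument behind the criterion of Kabanov, Liptser, and Shiryaev (1977). Let $\Lambda_t:=\prod_{s<t}P_{\mu_s}(z_s|i)/P_{\mu_s}(z_s|\omega)$. The increments of $\log\Lambda_t$ are bounded, and their conditional means and variances are $O(H_t)$. A martingale converges on the event that its conditional variances are summable. So $\Lambda_t\to\Lambda_\infty\in(0,\infty)$ almost surely on $\mathcal C$.

By the Lebesgue decomposition, $\mathbb P^i[E]\ge\mathbb E_{\mathbb P^\omega}[\Lambda_\infty\mathbf 1_E]$ for every event $E$. Thus any $E\subseteq\mathcal C$ with $\mathbb P^\omega[E]>0$ has $\mathbb P^i[E]>0$. Since $\omega$ and $i$ are arbitrary, the restrictions to $\mathcal C$ are mutually absolutely continuous.

Part 1 follows because $\mu_t$ is the same function of the action history in every state. Part 2 follows because the observer's posterior odds are her prior odds times $\Lambda_t$.

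For part 3, note that beliefs cannot move in one step from near one point mass to near another. Off $\mathcal C$, we therefore have $\limsup_td(\mu_t)>0$. By compactness, $\limsup_tH_t>0$. Let
$$a_s:=\sum_z\sqrt{P_{\mu_s}(z|i)P_{\mu_s}(z|\omega)}\le1-cH_s.$$
The process $\sqrt{\Lambda_t}/\prod_{s<t}a_s$ is a nonnegative $\mathbb P^\omega$-martingale and so has a finite limit. Off $\mathcal C$ the product tends to zero, so $\Lambda_t\to0$ for every $i\ne\omega$. □

### D.3 Proof of Proposition 4

Let $\theta(\nu)$ be the type that is indifferent at posterior $\nu$, so that $\hat\sigma(0|\nu)=\hat F(\theta(\nu))$. By the implicit function theorem, $\hat\sigma$ is continuously differentiable, with
$$\partial_j\hat\sigma(0|\delta_k)=-\hat F'(\theta_k)\,\frac{v(\theta_k,j)}{v_\theta(\theta_k,k)}.$$
This is negative for $j>k$ and positive for $j<k$.

At a mixed $\mu$, the monotone likelihood ratio property makes $\theta(\mu_{[s]})$ strictly decreasing in $s$. Hence $\hat P_\mu(0|i)$ is strictly decreasing in $i$. By compactness, (2) holds away from point masses.

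Near $\delta_k$ and for $i>i'$, equation (6) gives
$$\hat P_\mu(0|i)-\hat P_\mu(0|i')=\sum_{j\ne k}x_j\,\partial_j\hat\sigma(0|\delta_k)\big(\mathbb E_i[\ell_j]-\mathbb E_{i'}[\ell_j]\big)+o(|x|).$$
The function $\ell_j$ is strictly increasing for $j>k$ and strictly decreasing for $j<k$. So every coefficient is strictly negative, and the difference is of order $|x|$, hence of order $d(\mu)$. Thus $\hat P$ has order $1$. The same argument applies with $F$ in place of $\hat F$.

Finally,
$$c_{kj}=\partial_j\hat\sigma(0|\delta_k)\,\frac{F(\theta_k)-\hat F(\theta_k)}{\hat F(\theta_k)\big(1-\hat F(\theta_k)\big)}.$$
If $F(\theta_k)=\hat F(\theta_k)$, then (3) fails at $k$. Otherwise take any bounded, strictly increasing function $g$. The numbers $c_{kj}\int g\,(\phi_j-\phi_k)$ have the same strict sign for all $j\ne k$, so (3) holds at $k$. □
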